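\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsfonts,amsthm}
\usepackage[cmex10]{amsmath}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}

\title{A direct sum theorem for multiple requests \\ in error correcting codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust batch code allows any $r$ message symbols to be recovered from $m$ codeword symbols after $d$ adversarial erasures. Ramakrishnan and Wootters introduced these codes in order to ask when one can improve on repeating a single-request decoder. They treated $m=r$ and left $m>r$ open.

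We answer this question for all $m$, for linear codes with long messages. If the message length $k$ is large enough in terms of $r,m,d$, the rate and $\eps$, then every such code has a subcode of dimension at least $(1-\eps)k$ which serves one request with $\fl{m/r}$ queries after $\fl{d/r}$ erasures. For fixed $m/r$, $d/r$, rate and $\eps$, this holds up to $r=\Omega(k)$. An expander construction gives a converse. As a result we determine the optimal rate as $k\to\infty$, for every fixed $(r,m,d)$ and every finite field, up to a factor $O(m/r)$, in terms of the optimal single-request rates. The answer is explicit for $m<3r$. For $r\le m<2r$ it is $(1-o(1))(m-r+1)/d$ as $d/(m-r+1)\to\infty$.
\end{abstract}

\section{Introduction}
An error correcting code stores a message $x\in\F^k$ as a codeword in $\F^n$. The code has \emph{locality} if a \emph{request} for one symbol $x_i$ can be answered with a few \emph{queries} to a damaged copy of the codeword. Locally recoverable codes (LRCs) and locally decodable codes (LDCs) are the main examples.

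Often a user wants $r$ symbols at once, and may hope to do better than running a local decoder $r$ times. To study this, Ramakrishnan and Wootters~\cite{RW18} defined $(r,m,d)$-\emph{robust batch codes}, in which any $r$ requests can be answered with $m$ queries in total, despite $d$ erasures. For $m=r$ they proved that the repetition code is optimal among linear codes until $r$ is very large. They asked what happens when $m>r$, for instance when $m=10r$.

Their proof uses the fact that $r$ codeword symbols which determine $r$ message symbols cannot depend on anything else. Once $m>r$ this rigidity is lost. The queries may be chosen as a function of the whole batch, each of them may involve all of the requests, and no small subset of them need reveal any message symbol. Thus the following question lies behind the problem.

\begin{question}\label{q:main}
If a code can answer any $r$ requests with $m$ queries, must it contain a code of about the same rate which answers one request with $m/r$ queries?
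\end{question}

Two examples show what an answer has to take into account.
\begin{itemize}
\item The Hadamard code answers $r$ requests with $r+1$ queries, even after many erasures~\cite{RMV15,BZ25}, but needs two queries for one request. Here the message is very short compared to $d$.
\item An adversary facing one request can spend all $d$ erasures on it. An adversary facing $r$ requests has only $d/r$ erasures for a typical one. So we should expect the single-request code to be less robust.
\end{itemize}

Our main result (Theorem~\ref{thm:main}) is a direct sum theorem which answers Question~\ref{q:main} positively for linear codes with long messages. After an arbitrarily small loss in rate, every such $(r,m,d)$-robust batch code becomes a $(1,\fl{m/r},\fl{d/r})$-robust batch code. When $m/r$ and the loss are fixed, ``long'' means that $k/r$ exceeds a polynomial in $d/r$ and $n/k$, so $r$ may be as large as $\Omega(k)$.

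We also show that the saving in the second example can be realized (Theorem~\ref{thm:construction}). The two results determine the optimal rate for all fixed $(r,m,d)$, as $k\to\infty$, up to a factor $O(m/r)$, in terms of single-request rates (Theorem~\ref{thm:rate}). In this sense, the only advantage of multiple requests for long messages is that they force the adversary to divide its erasures. This advantage is invisible at $m=r$, but it can be worth a factor of $\Theta(r)$ in the rate at $m=1.5r$. Our hypothesis on $k$ excludes the case where a constant fraction of the codeword is erased.

\textbf{Outline.} Section~\ref{sec:defs} contains the definitions and Section~\ref{sec:related} discusses earlier work. We state our results and specialize them in Section~\ref{sec:main}. Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}, Theorem~\ref{thm:construction} in Section~\ref{sec:construction}, and their consequences in Section~\ref{sec:rates}.

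\section{Robust batch codes and their rates}\label{sec:defs}

We write $[n]=\{1,\ldots,n\}$, and $v|_J$ for the restriction of a vector $v$ to the coordinates in $J$. Throughout, $\F$ is an arbitrary finite field, and no implied constant depends on it. We use $\log$ for the base-two logarithm. For $0<p<1$, we let $S_p$ be a random subset of $[n]$ which contains each element independently with probability $p$.

Let $\Sigma$ be a finite alphabet with $|\Sigma|\geq 2$, and let $\cC:\Sigma^k\to\Sigma^n$. A set $J\subseteq[n]$ \emph{determines} $i\in[k]$, or is a \emph{recovery set} for $i$, if $\cC(x)|_J=\cC(x')|_J$ implies $x_i=x'_i$. If $\cC$ is linear over $\Sigma=\F$, this says that the columns of the generator matrix indexed by $J$ span the unit vector $e_i$.

\begin{definition}[\cite{RW18}]
Let $1\le r\le k$. The map $\cC$ is an \emph{$(r,m,d)$-robust batch code}, or \emph{$(r,m,d)$-code}, if for all $I\subseteq[k]$ with $|I|\le r$ and all $D\subseteq[n]$ with $|D|\le d$, some $J\subseteq[n]\setminus D$ with $|J|\le m$ determines every $i\in I$.
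\end{definition}

Such a code has $n\ge k$ and $m\geq r$. As in~\cite{RW18}, codes are linear unless we say otherwise. A \emph{subcode} of $\cC$ of dimension $k'$ is a map $\cC\circ\sigma$, where $\sigma:\F^{k'}\to\F^k$ is linear and injective.

\begin{definition}
For $m\geq r$, let $n(k)$ be the least block length of a linear $(r,m,d)$-code over $\F$ with message length $k$. The \emph{optimal rate} is
\[ R(r,m,d)=\limsup_{k\to\infty} k/n(k). \]
We write $R_1(q,t)=R(1,q,t)$, and set $R_1(0,t)=0$.
\end{definition}

The repetition code shows that $n(k)\le k(d+1)$. We will use three simple facts about $R_1$. First, a direct sum of $(1,q,t)$-codes is a $(1,q,t)$-code, so $R_1(q,t)$ is the supremum of the rates of all such codes, of any dimension. Second, $R_1(1,t)=1/(t+1)$, because each $e_i$ needs $t+1$ nonzero multiples among the columns. Third, writing down a codeword $\ell$ times shows that for real $y\geq0$ and integers $\ell\ge1$,
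\begin{equation}\label{eq:rep}
R_1(q,\fl{\ell y})\ \ge\ R_1(q,\fl{y})/\ell .
\end{equation}

\section{Related Work}\label{sec:related}

The closest work is~\cite{RW18}, which proves that $n\geq k(d+1)$ for linear $(r,r,d)$-codes whenever $(k-r)^2\geq 2d(r-1)$. In particular, $R(r,r,d)=1/(d+1)$. Below we describe some neighboring notions, and the sources of our techniques.

\paragraph{LRCs with availability}
Up to a factor of $q$ in $t+1$, a $(1,q,t)$-code is the same as a code in which every message symbol has $t+1$ disjoint recovery sets of size at most $q$. Such codes are studied as LRCs with availability~\cite{RPDV16,TBF16}. The bounds in that literature take the small recovery sets as given. Our task is to show that they exist.

\paragraph{Cooperative repair and batch codes}
Rawat, Mazumdar and Vishwanath~\cite{RMV15} consider codes in which any $r$ erased codeword symbols can be repaired from $m$ others. For $m\geq r$ they bound the rate by $m/(m+r)$, and they give constructions from high-girth graphs and expanders. In their model the requests and the erasures are the same set. The outer code in our construction is a graph code~\cite{Tan81,SS96}, used as in~\cite{RMV15}. Batch codes~\cite{IKOS04} also serve many requests, but they limit the load on each server rather than the total number of queries.

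\paragraph{Locally decodable codes}
Linear LDCs correspond to $(1,q,t)$-codes with $t=\Omega(n)$. Katz and Trevisan~\cite{KT00} bounded their rate by counting the message symbols which a random set of positions determines, and random sets play the same role for us. Our estimate of $R_1(2,t)$ adapts the two-query lower bounds of~\cite{GKST06,DS07}. Decoding several symbols at once has been studied for Reed--Muller codes~\cite{CXY20}, and under the name of amortized LDCs~\cite{BZ25,BZ26}. These works give constructions. The constant-rate codes of~\cite{BZ25,BZ26} serve consecutive requests, and either restrict the channel or allow the decoder to abort. For us it is essential that the requests are arbitrary.

\paragraph{Direct sums and spread families}
Our proof follows a pattern from communication complexity~\cite{BBCR13}: an information quantity is divided among the instances, and then converted back into an actual cost. The first step uses planting, as in the proof by Mossel, Niles-Weed, Sun and Zadik~\cite{MNSZ22} of the spread lemma~\cite{ALWZ21}. The second uses Marton's coupling method~\cite{Mar86}. Spread families and small kernels of positions were used in~\cite{GGS25} to prove lower bounds for single-request relaxed LDCs.

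\section{Multiple requests only divide the erasures}\label{sec:main}

We now state the results. The first is the direct sum theorem.

\begin{theorem}\label{thm:main}
Let $\cC:\F^k\to\F^n$ be a linear $(r,m,d)$-code and let $0<\eps<1$. Put
\[ q=\fl{m/r},\qquad t=\fl{d/r},\qquad \eta=q+1-m/r. \]
Suppose that
\begin{equation}\label{eq:long}
k\ \ge\ r\left(\frac{2(t+1)}{\eps\eta}\cdot\frac nk\right)^{221q^3/\eta}.
\end{equation}
Then $\cC$ has a subcode of dimension at least $(1-\eps)k$ which is a $(1,q,t)$-code. Consequently, for all $m\geq r$ and $d\geq 0$,
\begin{equation}\label{eq:directsum}
R(r,m,d)\ \le\ R_1\big(\fl{m/r},\fl{d/r}\big).
\end{equation}
\end{theorem}

Here $0<\eta\le1$, and $\eta=1$ when $r$ divides $m$. We have not tried to optimize the exponent. Running a single-request decoder $r$ times achieves rate $R_1(q,d)$. By \eqref{eq:rep} and \eqref{eq:directsum}, the optimal rate is never more than $r$ times this.

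In the other direction, a single-request code for $t$ erasures can be made to withstand many more, at a price of $O(q)$ extra queries for every $t+1$ erasures. The price is paid only once for the whole batch.

\begin{theorem}\label{thm:construction}
Suppose there is a linear $(1,q,t)$-code of dimension $k_0$ and rate $R_0$. Then for every $k\geq14k_0$ there is a linear code of dimension $k$ and rate at least $R_0/15$ with the following property. For every $I\subseteq[k]$ and every erasure set $D$ with
\[ b:=\fl{|D|/(t+1)}\le k/(40k_0)^4, \]
some set of at most $q|I|+6qb$ positions outside $D$ determines every $i\in I$.
\end{theorem}

Theorem~\ref{thm:construction} matches a version of Theorem~\ref{thm:main} in which the queries and erasures are divided unequally. This gives the optimal rate for all parameters.

\begin{theorem}\label{thm:rate}
Write $m=qr+s$ with $q\ge1$ and $0\le s<r$, and let
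\[ M=\max\Big\{R_1\big(q,\fl{\tfrac{d}{s+1}}\big),\ R_1\big(q-1,\fl{\tfrac dr}\big)\Big\}. \]
Then $M/(90q)\le R(r,m,d)\le 2M$.
\end{theorem}

\begin{corollary}\label{cor:explicit}
Let $0\le s<r$ and $y=d/(s+1)$. The following hold with absolute implied constants.
\begin{enumerate}
\item[(a)] $R(r,r+s,d)$ lies between $\frac1{90(\fl y+1)}$ and $\frac1{\fl y+1}$. For $y\ge2$,
\[ R(r,r+s,d)=\big(1-O(1/\sqrt{\log y})\big)\,\frac{s+1}{d}. \]
\item[(b)] $\displaystyle R(r,2r+s,d)=\Theta\Big(\frac{\log(y+2)}{y+1}+\frac r{r+d}\Big)$.
\end{enumerate}
\end{corollary}

Table~\ref{tab:rates} lists some cases. Below $m=2r$, the rate is proportional to the number of spare queries, plus one. For example, in the LRC setting $d=r$, the rate is $1/(r+1)$ when $m=r$, but it is already constant when $m=1.01r$.

\begin{table}[t]
\caption{The optimal rate when $d\ge r$.}\label{tab:rates}
\centering
\renewcommand{\arraystretch}{1.3}
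\begin{tabular}{l|l}
$m$ & $R(r,m,d)$\\ \hline
$r$ & $1/(d+1)$ \ \cite{RW18}\\
$r+s$, with $0\le s<r$ & $\Theta((s+1)/d)$\\
$2r$ & $\Theta((r+\log d)/d)$\\
$2.5r$ & $\Theta((r/d)\log(2d/r))$\\
$\lambda r$, with $\lambda>1$ not an integer & $\Theta_\lambda(R_1(\fl\lambda,\fl{d/r}))$
\end{tabular}
\end{table}

Next, let $m=\lambda r$ for a fixed non-integer $\lambda$. Up to a constant depending on $\lambda$, the rate depends only on $\fl\lambda$ and $t=\fl{d/r}$. It has order $1/t$ for $1<\lambda<2$ and order $(\log t)/t$ for $2<\lambda<3$, as $t$ grows. Over $\F_2$ it jumps again at $\lambda=3$, since linear three-query LDCs of subexponential length~\cite{Efr12,BPP26} make $t\cdot R_1(3,t)$ larger than any power of $\log t$.

For fixed $\lambda$, $t$ and $\F$, the last row of the table remains valid for all $r\le ck$, where $c>0$ is a constant. For the upper bound we may assume that $n/k\le t+1$, and then \eqref{eq:long} holds with $\eps=1/2$. For the lower bound, take a fixed near-optimal $(1,q,t)$-code with $q=\fl\lambda$, and repeat it $\ell=\lceil 6q/(\lambda-q)\rceil$ times. The result tolerates $\ell(t+1)-1$ erasures, so Theorem~\ref{thm:construction} applies with $b\le r/\ell$.

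For integers $\lambda\ge2$, the closing question of~\cite{RW18} asks how large $r$ must be before an $(r,\lambda r,d)$-code can beat the rate $1/(1+d/\lambda)$ of blockwise Reed--Solomon encoding. Theorem~\ref{thm:construction} with $q=1$ gives rate $\Omega(\lambda r/d)$ for $d\geq\lambda r$ (see \eqref{eq:lower} below), which is larger by a factor $\Omega(r)$. A separate small construction shows that $r=2$ always suffices.

\begin{proposition}\label{prop:two}
For all integers $\lambda\geq2$ and $r,d\ge1$,
\[ R(r,\lambda r,d)\ \ge\ \Big(1+\frac{d-1}\lambda+\frac1{\lambda+r-1}\Big)^{-1}. \]
\end{proposition}

Finally, we note that two features of Theorem~\ref{thm:main} are necessary. One must pass to a subcode: storing $d+1$ copies of $x_1$ and of each $x_1+x_i$ with $i>1$ gives an $(r,r+1,d)$-code in which only $x_1$ can be read with one query. One must also assume something like \eqref{eq:long}. The binary Hadamard code, with $n=2^k$, is a $(2,3,n/4)$-code, because for any $i,j$ there is a $z$ for which the columns $z,z+e_i,z+e_j$ all survive. But a $(1,1,n/8)$-code of length $n$ has dimension less than $8$.

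\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We prove a more general statement, which allows an unequal division and whose first conclusion does not need linearity.

\begin{theorem}\label{thm:general}
Let $\cC:\Sigma^k\to\Sigma^n$ be an $(r,m,d)$-code, not necessarily linear. Let $0<\gamma<1$ and $0<\eps<1/2$, and let $(q_1,t_1),\ldots,(q_r,t_r)$ be pairs of nonnegative integers with
\[ \sum_{a=1}^r t_a\le d\qquad\text{and}\qquad m\le(1-\gamma)\sum_{a=1}^r(q_a+1). \]
Let $q=\max_a q_a$, and let $B$ be the sum of $\binom{q_a+t_a}{q_a}$ over the distinct pairs in the list. Suppose that
\begin{equation}\label{eq:long2}
k\ \geq\ m\left(\frac{20Bn}{\eps^2\gamma k}\right)^{5(q+1)/\gamma}.
\end{equation}
Then there are $a\in[r]$, a set $Y\subseteq[n]$ with $|Y|\le\eps k$, and a set $H\subseteq[k]$ with $|H|\geq(1-\eps)k$, such that the following holds. For every $i\in H$ and every $D\subseteq[n]$ with $|D|\le t_a$, there is a $Q\subseteq[n]\setminus D$ with $|Q|\le q_a$ such that $Y\cup Q$ determines $i$.

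If $\cC$ is linear, it has a subcode of dimension at least $(1-2\eps)k$ which is a $(1,q_a,t_a)$-code.
\end{theorem}

The idea is as follows. A random set $S_p$ contains a given set of $m$ queries with probability $p^m$. If the requests are independent, this probability can be divided among them: once a small fixed set of positions is added, $S_p$ determines a single request with probability about $p^{m/r}$. We then show that whenever this happens, a denser random set lacks only about $m/r$ of the positions needed for that request. These missing positions will form $Q$. The fixed and random sets are shared by many message symbols, and will be put into $Y$.

We begin with the two probabilistic lemmas.

\begin{lemma}\label{lem:plant}
Let $J$ be a random subset of $[n]$ which always has size at most $m$. For $Z\subseteq[n]$ let $\pi(Z)=\Pr[J\subseteq Z]$. For every $0<p<1$ there is a set $K$ with $|K|\le m$ and
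\[ \E\ln\pi(K\cup S_p)\ \geq\ m\ln p. \]
\end{lemma}
\begin{proof}
Let $\mu$ be the law of $S_p$ and let $\nu$ be the law of $J\cup S_p$, with $J$ and $S_p$ independent. Then
\[ \nu(Z)=\mu(Z)\,\E\big[\mathbf 1_{J\subseteq Z}\,p^{-|J|}\big]\le\mu(Z)\,p^{-m}\pi(Z). \]
Relative entropy is nonnegative, so
\[ 0\le\sum_Z\nu(Z)\ln\frac{\nu(Z)}{\mu(Z)}\le-m\ln p+\E\ln\pi(J\cup S_p). \]
Take $K$ to be a value of $J$ for which the conditional expectation of $\ln\pi(J\cup S_p)$ is largest.
\end{proof}

For a nonempty family $\cA$ of subsets of $[n]$, write $\dist(S,\cA)=\min_{A\in\cA}|A\setminus S|$.

\begin{lemma}\label{lem:couple}
If $\cA$ is nonempty and $0<p<p_0<1$, then
\[ \E\dist(S_{p_0},\cA)\ \le\ \frac{\ln(1/\Pr[S_p\in\cA])}{\ln(p_0/p)}. \]
\end{lemma}
\begin{proof}
Let $X$ have the law of $S_p$ conditioned on $S_p\in\cA$, and let $u_j=\Pr[\,j\in X\mid X\cap[j-1]\,]$. The relative entropy of $X$ with respect to $S_p$ is $\ln(1/\Pr[S_p\in\cA])$. By the chain rule it also equals $\sum_j\E\,\phi(u_j)$, where
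\[ \phi(u)=u\ln\frac up+(1-u)\ln\frac{1-u}{1-p}. \]
The function $\phi$ is nonnegative and convex, and $\phi'(p_0)\ge\ln(p_0/p)$. Hence
\[ \phi(u)\geq\max\{u-p_0,0\}\cdot\ln(p_0/p)\quad\text{for all }u\in[0,1]. \]

Now let $\xi_1,\ldots,\xi_n$ be independent and uniform in $[0,1]$. For $j=1,\ldots,n$ in turn, put $j$ in $X$ if $\xi_j<u_j$, and put $j$ in $S$ if $\xi_j<p_0$. Then $X$ has the law above and $S$ has the law of $S_{p_0}$. Since $X\in\cA$,
\[ \E\dist(S,\cA)\le\E|X\setminus S|=\sum_j\E\max\{u_j-p_0,0\}, \]
and the lemma follows.
\end{proof}

From now on we assume the hypotheses of Theorem~\ref{thm:general}. We call the distinct pairs in the list \emph{types}, write a type as $\tau=(q_\tau,t_\tau)$, and let $\tau(a)=(q_a,t_a)$. The next lemma uses the batch decoder to find new small recovery sets for many symbols at once.

\begin{lemma}\label{lem:round}
For each type $\tau$, let $U_\tau\subseteq[k]$ have size at least $\eps k$, and for each $i\in U_\tau$ let $D_{\tau,i}\subseteq[n]$ have size at most $t_\tau$. Say that $Z\subseteq[n]$ \emph{helps} the pair $(\tau,i)$, where $i\in U_\tau$, if there is a $Q\subseteq[n]\setminus D_{\tau,i}$ with $|Q|\le q_\tau$ such that $Z\cup Q$ determines $i$. Then some $Z$ helps more than $(B/\eps)|Z|$ pairs.
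\end{lemma}
\begin{proof}
Set
\[ p_0=\frac{\eps^2\gamma k}{20Bn},\qquad p=p_0^{4/\gamma},\qquad\theta_\tau=p^{(1-\gamma)(q_\tau+1)}. \]
Then $p<p_0<1/2$, and \eqref{eq:long2} gives
\begin{equation}\label{eq:kernel}
mp^{-(q+1)}\le kp_0^{(q+1)/\gamma}\le p_0n.
\end{equation}
Let $\cA_{\tau,i}$ be the family of sets $Z$ such that $Z\setminus D_{\tau,i}$ determines $i$. It is closed under taking supersets. Call $(\tau,i)$ \emph{good for} a set $K\subseteq[n]$ if
\[ \Pr[K\cup S_p\in\cA_{\tau,i}]\geq\theta_\tau/2. \]
A pair which is good for $K$ is good for every superset of $K$.

\begin{claim}\label{cl:good}
There is a set $K$ with $|K|\le3p_0n$ for which at least $\eps k/2$ pairs are good.
\end{claim}
\begin{proof}
Start with $K=\emptyset$. Suppose that fewer than $\eps k/2$ pairs are good for $K$. Let $U'_\tau$ be the set of $i\in U_\tau$ for which $(\tau,i)$ is not good, so that $|U'_\tau|\geq\eps k/2$ for every type.

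Choose $i_a\in U'_{\tau(a)}$ uniformly and independently for $a\in[r]$. The set $D=\bigcup_aD_{\tau(a),i_a}$ has size at most $d$. So there is a set $J\subseteq[n]\setminus D$ of size at most $m$ which determines all of $i_1,\ldots,i_r$. Fix one such $J$ for each outcome, and define $\pi$ as in Lemma~\ref{lem:plant}.

Let $f_a(Z)$ be the fraction of $i\in U'_{\tau(a)}$ with $Z\in\cA_{\tau(a),i}$. If $J\subseteq Z$, then $Z\in\cA_{\tau(a),i_a}$ for every $a$. For fixed $Z$ these $r$ events are independent, and therefore
\[ \pi(Z)\le\prod_{a=1}^r f_a(Z). \]
By Lemma~\ref{lem:plant} and Jensen's inequality, there is a set $K'$ with $|K'|\le m$ such that
\[ \sum_{a=1}^r\ln\E f_a(K'\cup S_p)\ \geq\ m\ln p\ \ge\ \sum_{a=1}^r\ln\theta_{\tau(a)}. \]
Hence for some type $\tau$, the average of $\Pr[K'\cup S_p\in\cA_{\tau,i}]$ over $i\in U'_\tau$ is at least $\theta_\tau$. It follows that $(\tau,i)$ is good for $K'$ for at least a $\theta_\tau/2$ fraction of $i\in U'_\tau$.

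Replace $K$ by $K\cup K'$. This adds at most $m$ positions and at least $p^{q+1}\eps k/4$ good pairs. After at most $3p^{-(q+1)}$ such steps there are at least $\eps k/2$ good pairs, and \eqref{eq:kernel} bounds $|K|$.
\end{proof}

Take $K$ from the claim, and let $Z=K\cup S_{p_0}$. Fix a good pair $(\tau,i)$ and let $\cA=\{A: K\cup A\in\cA_{\tau,i}\}$. We have $\ln2\le\ln(1/p_0)=(\gamma/4)\ln(1/p)$, so Lemma~\ref{lem:couple} gives
\begin{align*}
\E\dist(S_{p_0},\cA)&\le\frac{\ln(2/\theta_\tau)}{\ln(p_0/p)}
\le\frac{1-3\gamma/4}{1-\gamma/4}\,(q_\tau+1)\\
&\le(1-\gamma/2)(q_\tau+1).
\end{align*}
By Markov's inequality, with probability at least $\gamma/2$ there is an $A\in\cA$ with $|A\setminus S_{p_0}|\le q_\tau$. In that case let $Q=A\setminus(S_{p_0}\cup D_{\tau,i})$. Then $Z\cup Q$ contains $(K\cup A)\setminus D_{\tau,i}$, which determines $i$. So $Z$ helps $(\tau,i)$.

Thus the expected number of pairs helped is at least $\eps\gamma k/4$. On the other hand,
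\[ (B/\eps)\,\E|Z|\le(B/\eps)\cdot4p_0n=\eps\gamma k/5. \]
So some outcome $Z$ has the required property.
\end{proof}

We now apply Lemma~\ref{lem:round} repeatedly. To bound the number of rounds, we use the skew form of Bollob\'as's theorem, due to Frankl~\cite{Fra82}. It states that if $Q_1,\ldots,Q_L$ have size at most $q'$, $D_1,\ldots,D_L$ have size at most $t'$, $Q_u\cap D_u=\emptyset$ for all $u$, and $Q_u\cap D_v\neq\emptyset$ for all $u<v$, then $L\le\binom{q'+t'}{q'}$. (The case of smaller sets follows from the case of exact sizes by padding with new elements.)

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We maintain a set $Y\subseteq[n]$. For each type $\tau$ and each $i\in[k]$, we also maintain a list of sets $Q$ such that $|Q|\le q_\tau$ and $Y\cup Q$ determines $i$. Initially $Y$ and all the lists are empty.

In each round, let $U_\tau$ be the set of $i$ for which some set $D_{\tau,i}\subseteq[n]$ of size at most $t_\tau$ meets every member of the list of $(\tau,i)$. If $|U_\tau|<\eps k$ for some $\tau$, we stop. Otherwise we apply Lemma~\ref{lem:round} to these sets and add $Z$ to $Y$. For every pair which $Z$ helps, we append one corresponding set $Q$ to its list.

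Consider the list $Q_1,Q_2,\ldots$ of a pair $(\tau,i)$, and let $D_v$ be the set $D_{\tau,i}$ of the round in which $Q_v$ was appended. Then $D_v$ misses $Q_v$ and meets all earlier members. By Frankl's theorem the list has length at most $\binom{q_\tau+t_\tau}{q_\tau}$. Hence all the lists together have at most $Bk$ entries. Each round adds more than $(B/\eps)|Z|$ entries, and in particular at least one. So the process stops, and at that point $|Y|\le\eps k$.

Choose $a$ with $|U_{\tau(a)}|<\eps k$, and let $H=[k]\setminus U_{\tau(a)}$. For $i\in H$, every set of size at most $t_a$ misses some member of the list of $(\tau(a),i)$. This is the first conclusion.

Now suppose that $\cC$ is linear, and let $V=\{x:\cC(x)|_Y=0\}$. This space has codimension at most $|Y|$, so its projection to the coordinates in $H$ has dimension at least $|H|-|Y|$. Thus $V$ projects onto $\F^{H'}$ for some $H'\subseteq H$ with $|H'|\geq(1-2\eps)k$. Let $\sigma:\F^{H'}\to V$ be a linear map with $\sigma(z)|_{H'}=z$ for all $z$. The subcode $\cC\circ\sigma$ is identically zero on $Y$. So if $Y\cup Q$ determines $i\in H'$ in $\cC$, then $Q$ alone determines $i$ in the subcode. Hence the subcode is a $(1,q_a,t_a)$-code.
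\end{proof}

A shortest $(r,m,d)$-code has $n/k\le d+1$, so it satisfies \eqref{eq:long2} once $k$ is large. Letting $k\to\infty$ and then $\eps\to0$, we obtain
\begin{equation}\label{eq:split}
R(r,m,d)\le\max_{a\in[r]}R_1(q_a,t_a)
\end{equation}
whenever $\sum_at_a\le d$ and $\sum_a(q_a+1)>m$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:general} with every pair equal to $(q,t)$, with $\gamma=\eta/(q+1)$, and with $\eps/2$ in place of $\eps$. We need to check \eqref{eq:long2}. Let $W\geq2$ be the quantity in parentheses in \eqref{eq:long}. We have $q\geq 1$ and $B\le(t+1)^q$, so the quantity in parentheses in \eqref{eq:long2} is at most
\[ 80\,(q+1)\,(t+1)^q\,\frac{n}{\eps^2\eta k}\le W^7W^qW^qW^2\le W^{11q}. \]
Its exponent is $5(q+1)^2/\eta\le20q^2/\eta$, and $m\le(q+1)r\le W^qr$. So the right side of \eqref{eq:long2} is at most $rW^{221q^3/\eta}\le k$. Inequality \eqref{eq:directsum} is a special case of \eqref{eq:split}.
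\end{proof}

\section{Proof of Theorem~\ref{thm:construction}}\label{sec:construction}

We will place symbols on the edges of a graph, and let each vertex protect its edges with the single-request code. We need a graph whose small subgraphs are sparse, and the usual random construction provides one.

\begin{lemma}\label{lem:graph}
For all positive integers $\Delta,N$ there is a $\Delta$-regular bipartite multigraph with $N$ vertices on each side in which every set of $v$ vertices, for $1\le v\le N/(3000\Delta^3)$, spans fewer than $3v/2$ edges.
\end{lemma}
\begin{proof}
Give each vertex $\Delta$ half-edges, and match the left half-edges to the right ones uniformly at random. Let $h=\lceil3v/2\rceil$. A fixed set of $v$ vertices spans at least $h$ edges with probability at most
\[ \binom{\Delta v}{h}\Big(\frac vN\Big)^h\le\Big(\frac{2\Delta v}N\Big)^{3v/2}. \]
There are at most $(6N/v)^v$ such sets. So the failure probability is at most $\sum_v(288\Delta^3v/N)^{v/2}\le\sum_{v\geq1}3^{-v}<1$.
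\end{proof}

Let the given code have length $n_0=k_0/R_0$, and let $\cC_0$ be the direct sum of seven copies of it. Take the graph of Lemma~\ref{lem:graph} with $\Delta=7k_0$ and $N=\lceil k/k_0\rceil$.

Let $P$ be the $3\times7$ matrix whose columns are the nonzero vectors of $\{0,1\}^3$. Over any field, $P$ has rank $3$ and any two of its columns are independent. So $\ker P$ has dimension $4$ and corrects two erasures. Divide the edges at each vertex into groups of seven, and consider the assignments of field elements to edges in which every group lies in $\ker P$. There are $7k_0N$ edges and $6k_0N$ constraints, so these assignments form a space of dimension at least $k_0N\geq k$.

Encode the message systematically into this space, so that each $x_i$ is the value of an edge. Then encode the $\Delta$ values at each vertex with $\cC_0$. The codeword consists of the resulting $2N$ blocks. Since $k\geq14k_0$, its length is $14Nn_0\le15k/R_0$.

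Given $D$, call a vertex \emph{dead} if its block has more than $t$ erasures, and call an edge \emph{lost} if both its endpoints are dead. The value of an edge which is not lost can be found with $q$ queries. The number of dead vertices is at most $b\le N/(3000\Delta^3)$, so at most $3b/2$ edges are lost.

We recover the lost edges one at a time. Suppose that the set $F$ of lost edges not yet recovered is nonempty. By Lemma~\ref{lem:graph}, applied to the endpoints of $F$, some vertex meets exactly one or two edges of $F$. So some group contains one or two edges of $F$. The other values in that group determine the whole group, and since $\dim\ker P=4$, four of them suffice. Each of these four edges has either been recovered already or is not lost. Thus at most $4q$ queries recover a new edge of $F$.

All the lost edges are therefore recovered with at most $6qb$ queries. Each request whose edge is not lost costs at most $q$ more. This proves Theorem~\ref{thm:construction}.

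\section{Proofs of the rate bounds}\label{sec:rates}

We first put Theorem~\ref{thm:construction} in a convenient form. Fix integers $q\geq1$ and $u,d\geq0$, and let $t=\fl{6qd/(u+1)}$. Then $6qd/(t+1)<u+1$, so $6q\fl{d/(t+1)}\le u$. For large $k$, the code of Theorem~\ref{thm:construction} therefore serves every $I$ with at most $q|I|+u$ queries after $d$ erasures. Choose $R_0$ close to $R_1(q,t)$ and use \eqref{eq:rep} with $\ell=6q$. These codes then show that for every $r$,
\begin{equation}\label{eq:lower}
R(r,qr+u,d)\ \geq\ \frac1{90q}\,R_1\big(q,\fl{\tfrac d{u+1}}\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For the lower bound, apply \eqref{eq:lower} with $u=s$. If $q\geq2$, apply it also with $q-1$ in place of $q$ and $u=r+s$.

For the upper bound, apply \eqref{eq:split} with $s+1$ pairs equal to $(q,\fl{\frac d{2(s+1)}})$ and $r-s-1$ pairs equal to $(q-1,\fl{\frac d{2r}})$. Then $\sum_at_a\le d$ and $\sum_a(q_a+1)=m+1$. By \eqref{eq:rep} with $\ell=2$, each $R_1(q_a,t_a)$ is at most $2M$.
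\end{proof}

For Corollary~\ref{cor:explicit} we need the single-request rate for two queries. We follow~\cite{GKST06,DS07}, with a charging argument that replaces $\log n$ by $\log t$.

\begin{lemma}\label{lem:twoquery}
$R_1(2,t)=\Theta\big(\log(t+2)/(t+1)\big)$.
\end{lemma}
\begin{proof}
Over any field, the code whose columns are all the vectors in $\{0,1\}^h$ has $2^{h-1}$ disjoint recovery sets of size two for each symbol. Taking the least $h$ with $2^{h-1}>t$ gives the lower bound.

Conversely, consider a $(1,2,t)$-code and let $T=\fl{t/2}+1$. For each $i$, greedily choose $T$ disjoint minimal recovery sets of size at most two. Scale each nonzero column so that its first nonzero entry is $1$, and call the position of that entry its \emph{lead}. Discard each recovery set for $i$ which contains a column with lead $i$. This discards at most $n$ sets in total, including all singletons. A remaining set consists of columns $g,g'$ with $\alpha g+\beta g'=e_i$ and $\alpha\beta\neq0$. Looking at the smaller of their leads, we see that the leads are equal and that $\beta=-\alpha$. So $g$ and $g'$ differ exactly in coordinate $i$.

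Apply a uniformly random function $\F\to\{0,1\}$ to all entries. Each remaining pair stays distinct with probability $1/2$. We obtain a graph on $[n]$, with vertex labels in $\{0,1\}^k$, which has at least $(kT-n)/2$ edges. Each edge joins labels which differ in exactly one coordinate, and the edges for any one coordinate form a matching of size at most $T$.

Split the vertices according to the first coordinate of the label, split each part according to the second, and so on. Every edge is cut at some step. When a part splits into $A$ and $A'$ with $|A|\le|A'|$, at most $\min\{|A|,T\}$ edges are cut, and we charge $\min\{1,T/|A|\}$ to each vertex of $A$. The successive sizes $|A|$ at which a given vertex is charged drop by a factor of at least two. So its charges total at most $2$ while $|A|>T$, and at most $\log T+1$ afterwards. Hence $(kT-n)/2\le n(\log T+3)$, that is, $k/n\le(2\log T+7)/T$.
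\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
Part (b) follows from Theorem~\ref{thm:rate} with $q=2$ and Lemma~\ref{lem:twoquery}.

In part (a), the first lower bound is \eqref{eq:lower} with $q=1$. For the upper bound, apply \eqref{eq:split} with $s+1$ pairs equal to $(1,\fl y)$ and the others equal to $(0,0)$.

For the sharper lower bound, let $\eps=1/(2\sqrt{\log y})\le1/2$, and set $w=\lceil(1-\eps)(s+1)\rceil$ and $u=s+1-w$. Store $\fl{d/w}+1$ copies of each message symbol. Then $d$ erasures destroy all the copies of at most $w-1$ symbols. Append the code behind \eqref{eq:lower}, for $q=2$ and this $u$. If $w'\le w-1$ requests have lost all their copies, we use the appended code for them and read the other requests directly. The number of queries is at most
\[ (r-w')+(2w'+u)\le r+s. \]
Since $u+1>\eps(s+1)$, we have $d/(u+1)\le y/\eps$. By Lemma~\ref{lem:twoquery}, the appended code can be taken to have rate $\Omega(\eps\log y/y)$. Altogether,
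\[ \frac nk\le\frac y{1-\eps}+1+O\Big(\frac y{\eps\log y}\Big)=\Big(1+O\Big(\frac1{\sqrt{\log y}}\Big)\Big)y.\qedhere \]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let $\ell=\lambda+r-1$, and index the message by $[\lambda]^{d-1}\times[\ell]\times[N]$, where $N$ is arbitrarily large. Store each message symbol, and the sum along each axis-parallel line in the first $d$ directions. This code has the stated rate. Each symbol has $d$ disjoint recovery sets of size at most $\lambda$: the symbol itself, and one set for each of the $d-1$ lines through it in the first $d-1$ directions. If every request has such a set intact, then $\lambda r$ queries suffice.

Otherwise, for some request $i$ there is exactly one erasure in each of these $d$ sets, and there are no other erasures. We recover $x_i$ from its line in direction $d$, using $\ell$ queries. Any other request which is not erased costs one query. One which is erased lies on a line through $i$ in one of the first $d-1$ directions. The sum and the other $\lambda-2$ symbols of that line are intact, so it costs $\lambda-1$ queries. The total is at most $\ell+(r-1)(\lambda-1)=\lambda r$.
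\end{proof}

\section{Conclusion}
We have shown that a linear code with long messages can serve many requests cheaply only if it contains a large subcode which serves single requests cheaply. What a batch does offer is robustness: with a few more queries, a code designed for $d/r$ erasures can be turned into one that withstands $d$. Up to a factor $O(m/r)$, this reduces the optimal rate of robust batch codes to the single-request rates $R_1(q,t)$. Making Theorem~\ref{thm:rate} explicit for all $m\geq3r$ amounts to estimating these rates for $q\ge3$.

Two questions about the reduction itself remain. Can the factor $O(m/r)$ be replaced by an absolute constant, perhaps by using \eqref{eq:split} with more than two types? And can the exponent in \eqref{eq:long} be made independent of $\eta$?

\end{document}
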